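# An Approximation Scheme for Public Good Markets with Large Capacities and Comparable Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalota, Qi, Pavone and Ye price capacity constrained public goods through a Fisher market in which each agent takes at most one unit from each type of good. Their main theorem identifies equilibria with fixed points of a budget perturbed convex program, but gives no guarantee that a fixed point can be found efficiently. We give such a guarantee when every good belongs to a type of bounded size, every capacity is at least a fixed fraction of the population, and budgets are within a fixed ratio. Utilities are arbitrary nonnegative linear functions, and the numbers of agents, goods and types are unbounded.

For every fixed $\varepsilon>0$, we compute in polynomial time prices and affordable $(1-\varepsilon)$-optimal bundles that respect all capacities and sell out every priced good. If the population is at least a large enough constant times the logarithm of the number of goods, we also compute an exact fixed point, with exactly optimal bundles, of a market whose binding budgets and capacities are reduced by at most an $\varepsilon$ fraction. This second task is PPAD-hard if the capacity assumption is dropped, and also if $\varepsilon$ is inverse polynomial.

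## 1 Introduction

Parks, beaches and similar public spaces admit only so many visitors at a time. One way to share them is to give each person a budget of artificial currency and to post a price for each space. People face physical constraints as well as budgets: someone who goes to one beach on a given day will not go to a second.

Jalota, Qi, Pavone and Ye [1] model this by dividing the $m$ goods into *types*. Given prices $\mathbf p$, agent $i\in[n]$ with budget $w_i$ solves the individual optimization problem

$$
\textbf{(IOP)}\qquad \max_{\mathbf x\ge 0}\ u_i(\mathbf x)=\sum_j u_{ij}x_j\quad\text{s.t.}\quad \mathbf p\cdot\mathbf x\le w_i,\qquad \sum_{j\in t}x_j\le 1\ \text{ for each type } t .
$$

To set prices for goods with capacities $s_j$, they introduce the budget perturbed social optimization problem

$$
\textbf{(BP-SOP)}\qquad \max_{\mathbf x_i\ge 0}\ \sum_i (w_i+\lambda_i)\log u_i(\mathbf x_i)\quad\text{s.t.}\quad \sum_i x_{ij}=s_j,\qquad \sum_{j\in t}x_{ij}\le 1 .
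$$

Let $p_j$ and $r_{it}$ be the multipliers of the two families of constraints. The main theorem of [1] (Theorem 4 there) matches market equilibria with *fixed points*, that is, perturbations satisfying $\lambda_i=\sum_t r_{it}$ for all $i$.

This leaves a fixed point problem with one unknown per person. The iteration proposed in [1] is supported only by experiments, and the complexity of the problem is left open there. The general problem has since been shown to be hard. Public goods, however, often have capacities comparable to the population. In the experiment of [1], each good holds half of the people. We therefore ask:

*When each public good can serve a constant fraction of the population, can a fixed point be computed in polynomial time, up to any fixed accuracy in the budgets and capacities?*

### 1.1 Our Contributions

We consider markets with capacities at least $\gamma n$, budgets in $[1,W]$, and all goods in types of size at most $1/\gamma$. The size bound follows from the capacity bound whenever BP-SOP is feasible. For fixed $\gamma$, $W$ and $\varepsilon$ we prove the following.

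- **Computing a fixed point.** If $n\ge 32\ln(4m)/(\varepsilon\gamma)^2$, a deterministic polynomial-time algorithm finds an exact fixed point of BP-SOP for a nearby market. Utilities are unchanged. The budget of each unsatiated agent and the capacity of each priced good shrink by at most an $\varepsilon$ fraction (Theorem 1(i)).
- **Exact market clearing.** For every $n$, the same method finds affordable $(1-\varepsilon)$-optimal bundles that respect the original capacities and sell out every priced good (Theorem 1(ii)).
- **Limits.** The first task is PPAD-hard for a constant $\varepsilon$ without the capacity assumption. With the assumption, it is PPAD-hard for inverse polynomial $\varepsilon$ (Theorem 2).

The guarantees hold for every agent and every good, not only on average. The main step replaces the $n$ unknowns of the fixed point by the prices of a constant number of goods.

### 1.2 Related Work

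The model of [1] is developed further in [2]. With one type it is essentially the matching market of Hylland and Zeckhauser [3]. Polynomial-time algorithms or approximation schemes are known for markets of this kind when the number of agents or of goods is fixed. See Devanur and Kannan [4], Alaei, Jalaly Khalilabadi and Tardos [5] and, closest to our result, Garg, Tao and Végh [6]. Matching markets with two utility values per agent are also tractable [7]. For general concave utilities, maximizing Nash welfare gives bundles within a factor 2 of optimal [8]. To our knowledge, Theorem 1 is the first approximation scheme for a class of these markets with arbitrary utilities and unbounded numbers of both agents and goods.

On the negative side, Hylland–Zeckhauser equilibria are PPAD-hard to approximate [9, 10] and FIXP-hard to compute exactly [11]. For separable piecewise-linear utilities, Deligkas et al. [12] proved PPAD-hardness with exactly optimal bundles and a constant clearing error. That constant has since been raised to any value below $1/3$ [13]. Our hardness proof follows [12] in reducing from Pure-Circuit [14], with gadgets adapted to unit constraints, budget errors and large capacities.

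Several of our tools are standard. Sampling a sparse summary of an equilibrium and enumerating all summaries is due to Althöfer [15] and to Lipton, Markakis and Mehta [16]. Exhaustive sampling followed by a linear program and rounding is the method of Arora, Karger and Karpinski for dense instances [17]. Daskalakis and Papadimitriou [18] use sampling to obtain a polynomial-time scheme for games with well-spread equilibria. Slightly unequal budgets are used by Budish [19] to control jumps in demand, and the use of welfare weights goes back to Negishi [20]. The additional difficulty here is to keep bundles exactly optimal while controlling the demand for every good, including goods too cheap to be sampled.

Section 2 describes individual demand, and Section 3 states the main theorem. Section 4 presents the algorithm, Section 5 gives the hardness results, and Section 6 concludes. Full proofs are in the Appendix.

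## 2 Properties of Individual Demand

### 2.1 Modelling Framework

All data are rational, and $N$ denotes their encoding length. Utilities are nonnegative, and each agent values some good. The types partition the goods. A *bundle* is a vector $\mathbf x\ge0$ with $\sum_{j\in t}x_j\le1$ for every type $t$. An agent with no interest in a type has zero utilities there. A bundle is *satiating* for $i$ if it maximizes $u_i$ over all bundles.

**Definition 1.** Let $0<\gamma\le 1\le W$. A market is *$(\gamma,W)$-public* if $s_j\ge\gamma n$ for all goods, $|t|\le1/\gamma$ for all types, and $1\le w_i\le W$ for all agents.

We write $t^\circ$ for the type $t$ together with a null option of utility 0 and price 0. A bundle places its unused mass in each type on the null option.

### 2.2 Supported Bundles and Spending Curves

Fix prices $\mathbf p\ge0$ and an agent $i$. A bundle is *supported* by the weight $\beta\ge0$ if it maximizes $\beta u_i(\mathbf x)-\mathbf p\cdot\mathbf x$. Equivalently, in each type it uses only options $j\in t^\circ$ that maximize $\beta u_{ij}-p_j$.

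The function $\beta\mapsto\max_{j\in t^\circ}(\beta u_{ij}-p_j)$ has at most $|t|$ kinks in $(0,\infty)$, which we call the *breakpoints* of $t$. Each has the form

$$
\frac{p_a-p_b}{u_{ia}-u_{ib}},\qquad a,b\in t^\circ,\quad u_{ia}\ne u_{ib}. \tag{1}
$$

These are the slopes of the virtual products of [1]. Let $c_i^-(\beta)$ and $c_i^+(\beta)$ be the least and the greatest cost of a bundle supported by $\beta$. The next proposition recasts the description of demand in [1].

**Proposition 1.**

1. A bundle $\mathbf x$ supported by some $\beta>0$ solves IOP with budget $\mathbf p\cdot\mathbf x$.
2. If $0<\beta<\beta'$, then $c_i^+(\beta)\le c_i^-(\beta')$.
3. Away from the breakpoints, $c_i^-$ and $c_i^+$ agree with a step function $c_i$. This function vanishes near 0, and its left and right limits are $c_i^-$ and $c_i^+$.
4. For any $w>0$, one can compute in polynomial time a bundle that is supported by a positive weight and either costs exactly $w$, or is satiating and costs at most $w$.

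We call $c_i$ the *spending curve* of agent $i$.

## 3 Fixed Points of the Budget Perturbed Problem

### 3.1 Equilibria of Nearby Markets

**Definition 2.** Prices $\mathbf p\ge0$ and bundles $\mathbf x_1,\dots,\mathbf x_n$ form an *$\varepsilon$-equilibrium* if:

- **(E1)** each $\mathbf x_i$ is supported by some $\beta_i>0$;
- **(E2)** $\mathbf p\cdot\mathbf x_i\le w_i$, and $\mathbf p\cdot\mathbf x_i\ge(1-\varepsilon)w_i$ unless $\mathbf x_i$ is satiating;
- **(E3)** $\sum_ix_{ij}\le s_j$, and $\sum_ix_{ij}\ge(1-\varepsilon)s_j$ unless $p_j=0$.

Satiated agents may keep currency, and free goods may go unsold. Some such allowance is needed, since an equilibrium that exhausts all budgets and all goods need not exist [1, Proposition 1].

**Proposition 2.** Given an $\varepsilon$-equilibrium with $\varepsilon<1$, put

$$r_{it}=\max_{j\in t^\circ}(\beta_iu_{ij}-p_j),\qquad \lambda_i=\sum_tr_{it}.$$

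Then $\lambda$ is an exact fixed point of BP-SOP for the budgets $w_i'=\mathbf p\cdot\mathbf x_i$ and capacities $s_j'=\sum_ix_{ij}$, with optimal solution $\mathbf x$ and multipliers $(\mathbf p,\mathbf r)$.

### 3.2 The Main Theorem

**Theorem 1.** Given a $(\gamma,W)$-public market and $\varepsilon\in(0,1)$, the following can be computed deterministically in time $N^{\mathrm{poly}(W/(\gamma\varepsilon))}$.

**(i)** If $n\ge32\ln(4m)/(\varepsilon\gamma)^2$: an $\varepsilon$-equilibrium with its weights, and hence the fixed point of Proposition 2.

**(ii)** For every $n$: prices $\mathbf p\ge0$ and bundles such that

- each $\mathbf x_i$ costs at most $w_i$ and attains at least $1-\varepsilon$ times the optimal value of IOP;
- no capacity is exceeded, and every good with a positive price is sold out.

If $\sum_{j\in t}s_j\le n$ for all types, then all goods are sold out in (ii).

*Proof (sketch).* Large capacities force the sum of all equilibrium prices to be bounded. A constant number of goods, sampled in proportion to price, therefore estimates the spending curves of most agents. From the sample we predict the agents' weights. A linear program then finds prices for all goods that are consistent with these weights. The few agents whose spending is wrong are given their true demand, which changes the total demand for each good only slightly. The full proof is in Section 7.6.

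## 4 A Scheme to Determine the Perturbations

Throughout, "polynomial time" means $N^{\mathrm{poly}(W/(\gamma\varepsilon))}$. We use the constants

$$
d=\lfloor1/\gamma\rfloor,\qquad \alpha=\frac{\varepsilon\gamma}8,\qquad R=\Big\lceil\frac{2d}\alpha\Big\rceil,\qquad \delta=\frac{\varepsilon}{8R},\qquad K=\Big\lceil\frac{2W}\gamma\Big\rceil .
$$

Note that $\delta\le\varepsilon\alpha/16$. Let $\bar\beta$ be $K+1$ divided by the smallest positive difference between two of the numbers $0$ and $u_{ij}$. At prices in $[0,K]^m$, every bundle supported by $\bar\beta$ is satiating, because any gain in utility outweighs any difference in price.

### 4.1 Spreading the Budgets

A small error in the weights can greatly change the demand for a cheap good, if many agents exhaust their budgets close to that good. To prevent this, we replace each agent $i$ by $R$ *copies* $\omega=(i,h)\in\Omega=[n]\times[R]$. The copies share her utilities and have the budgets

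$$B_{(i,h)}=w_i-\frac{2\varepsilon}3+\frac{h\varepsilon}{3R}.$$

These lie in $(w_i-2\varepsilon/3,\ w_i-\varepsilon/3]$, and consecutive ones differ by more than $\delta$. The *load* of good $j$ is $L_j(\mathbf x)=|\Omega|^{-1}\sum_\omega x_{\omega j}$. Its *target* is $\sigma_j=s_j/n-4\alpha\ge\gamma/2$.

**Lemma 1.** There are prices $\mathbf p^*\ge0$, weights $\beta^*\in(0,\bar\beta]^\Omega$ and bundles $\mathbf x^*_\omega$ supported by $\beta^*_\omega$ such that:

- $\mathbf p^*\cdot\mathbf x^*_\omega\le B_\omega$, with equality if $\beta^*_\omega<\bar\beta$;
- $L_j(\mathbf x^*)\le\sigma_j$, with equality if $p^*_j>0$;
- $\sum_jp_j^*\le K$.

This equilibrium is used only in the analysis.

### 4.2 A Short List of Weight Vectors

Let $\beta\in[0,\bar\beta]^\Omega$. A pair $(\mathbf p,\mathbf x)$ with $\mathbf p\in[0,K]^m$ is *admissible* for $\beta$ if each $\mathbf x_\omega$ is supported by $\beta_\omega$ and

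$$
L_j(\mathbf x)\le\sigma_j+2\alpha\ \text{ for all }j,\qquad L_j(\mathbf x)\ge\sigma_j-2\alpha\ \text{ if }p_j>0. \tag{2}
$$

Its *error* is the average over $\omega$ of $e_\omega(\mathbf p\cdot\mathbf x_\omega)$, where

$$
e_\omega(C)=\begin{cases}|C-B_\omega|&\text{if }\beta_\omega<\bar\beta,\\ \max\{C-B_\omega,0\}&\text{if }\beta_\omega=\bar\beta.\end{cases}
$$

**Lemma 2.** One can compute in polynomial time a list of rational vectors in $[0,\bar\beta]^\Omega$, one of which has an admissible pair with error at most $3\delta$ and $\sum_jp_j\le K+1$.

*Proof (sketch).* Each predicted weight is $\bar\beta$ or a slope (1) of a sampled type. For most agents, the predicted and true weights of the copies interlace, so in each type at most $2d$ of the $R$ copies change their choice. The sampled prices cannot be rounded to a grid, since that would destroy exact ties. Instead we move to a vertex of the polytope of supporting prices, where constantly many linear equations determine them.

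### 4.3 Recovering Prices from Weights

**Lemma 3.** There is a polynomial-time algorithm that, given a rational $\beta\in[0,\bar\beta]^\Omega$, either fails or returns an admissible pair with error at most $5\delta$. It does not fail if $\beta$ has an admissible pair as in Lemma 2.

*Proof (sketch).* Once $\beta$ is fixed, the types interact only through the error, and each type has polynomially many candidate price vectors. We enumerate the prices of the few expensive types, solve a linear program over mixtures of candidates for the others, and round.

### 4.4 The Algorithm

1. Form the copies and compute the list of Lemma 2.
2. Apply Lemma 3 to the listed vectors until it returns a pair $(\mathbf p,\mathbf x)$.
3. Give each copy $\omega=(i,h)$ with $e_\omega(\mathbf p\cdot\mathbf x_\omega)>\varepsilon/3$ the bundle of Proposition 1(4) for the budget $w_i$.
4. For Theorem 1(i), select one copy of each agent. For Theorem 1(ii), run the steps above with slightly larger capacities, average the copies, and scale down.

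## 5 Limits of the Scheme

**Theorem 2.** Finding an $\varepsilon$-equilibrium is PPAD-hard in each of the following cases, even if every type consists of one good.

**(i)** $\varepsilon=1/5000$, the budgets lie in $[1,5]$, and $s_j/n$ is not bounded below.

**(ii)** The market is $(1/3,3)$-public and satisfies the condition on $n$ in Theorem 1(i), and $\varepsilon$ is part of the input, with $1/\varepsilon$ polynomially bounded in $n$.

Thus, unless PPAD is solvable in polynomial time, the capacity assumption cannot be dropped from Theorem 1(i), and its running time cannot be made polynomial in $1/\varepsilon$.

*Proof (sketch).* If an agent's first choice is cheap, she has currency left to raise the price of her next choice. If it is expensive, she has none. This simulates the gates of Pure-Circuit. For (ii), we enlarge the capacities with agents who buy all the original goods, and add one good that absorbs most of each original agent's budget.

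## 6 Conclusions and Future Work

For markets with large capacities and comparable budgets, the fixed point characterization of [1] can be made algorithmic to any fixed accuracy. The exponent of our running time is large, so the result concerns complexity rather than practice. It says nothing about the convergence of the iteration in [1].

We do not know whether the bound on the budget ratio, or the condition on $n$ in Theorem 1(i), can be removed. It would also be useful to allow goods that belong to no type, and to take the dependence on $\varepsilon$ out of the exponent.

## References

1. D. Jalota, Q. Qi, M. Pavone, Y. Ye. Markets for efficient public good allocation with social distancing. arXiv:2005.10765.
2. D. Jalota, M. Pavone, Q. Qi, Y. Ye. Fisher markets with linear constraints: equilibrium properties and efficient distributed algorithms. arXiv:2106.10412.
3. A. Hylland, R. Zeckhauser. The efficient allocation of individuals to positions. *J. Political Economy*, 1979.
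4. N. Devanur, R. Kannan. Market equilibria in polynomial time for fixed number of goods or agents. FOCS 2008.
5. S. Alaei, P. Jalaly Khalilabadi, É. Tardos. Computing equilibrium in matching markets. EC 2017.
6. J. Garg, Y. Tao, L. Végh. Approximating equilibrium under constrained piecewise linear concave utilities with applications to matching markets. SODA 2022.
7. V. Vazirani, M. Yannakakis. Computational complexity of the Hylland–Zeckhauser scheme for one-sided matching markets. ITCS 2021.
8. J. Garg, Y. Tao, L. Végh. Approximating competitive equilibrium by Nash welfare. arXiv:2402.09994.
9. T. Chen, X. Chen, B. Peng, M. Yannakakis. Computational hardness of the Hylland–Zeckhauser scheme. SODA 2022.
10. M. Braverman, J. Liu, E. Xue, C. Zhou. Hardness of approximate Hylland–Zeckhauser equilibria. arXiv:2606.00951.
11. Z. Liu, Y. Tao, Y. Yan. Settling the complexity of Hylland–Zeckhauser equilibria. arXiv:2606.06317.
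12. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802.
13. Strengthening the constant inapproximability of Fisher markets. arXiv:2612.38021.
14. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. *J. ACM*, 2024.
15. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
16. R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
17. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
18. C. Daskalakis, C. Papadimitriou. On oblivious PTAS's for Nash equilibrium. STOC 2009.
19. E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *J. Political Economy*, 2011.
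20. T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica*, 1960.
21. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
22. P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 1988.

## 7 Appendix

### 7.1 Proof of Proposition 1

If $\mathbf x$ is supported by $\beta>0$, then every bundle $\mathbf z$ satisfies

$$\beta\,(u_i(\mathbf z)-u_i(\mathbf x))\le\mathbf p\cdot\mathbf z-\mathbf p\cdot\mathbf x. \tag{3}$$

This gives part 1. Suppose $\mathbf z$ is supported by $\beta'>\beta$. Adding (3) to the corresponding inequality for $\beta'$ gives $u_i(\mathbf z)\ge u_i(\mathbf x)$. Then (3) gives $\mathbf p\cdot\mathbf z\ge\mathbf p\cdot\mathbf x$, which is part 2.

Between consecutive breakpoints of a type, its maximizing options are fixed and all have the same utility and price. Near $\beta=0$ that price is 0. The options that maximize just below a breakpoint also maximize at the breakpoint, where they have the least utility, and hence the least price, among the maximizers. Those that maximize just above it have the greatest price. Summing over types gives part 3.

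Beyond the last breakpoint, supported bundles are satiating. If they cost at most $w$, take one. Otherwise some breakpoint $\beta$ has $c_i^-(\beta)\le w\le c_i^+(\beta)$, and we mix the cheapest and the most expensive bundle supported by $\beta$. This proves part 4. ∎

### 7.2 Proof of Proposition 2

By (E1), $\beta_iu_{ij}\le p_j+r_{it}$ for $j\in t$, with equality if $x_{ij}>0$. Also $r_{it}\ge0$, with equality if the constraint of type $t$ is slack. Hence $\beta_iu_i(\mathbf x_i)=w_i'+\lambda_i$.

This quantity is positive, since $\mathbf x_i$ is satiating or has positive cost. The derivative of the objective of BP-SOP with respect to $x_{ij}$ is therefore $\beta_iu_{ij}$. So the relations above are the KKT conditions of BP-SOP, which suffice for optimality. ∎

### 7.3 Proof of Lemma 1

Consider triples $(\beta,\mathbf x,\mathbf p)$ with $\beta\in[0,\bar\beta]^\Omega$, bundles $\mathbf x_\omega$, and $\mathbf p\in[0,K+1]^m$. Map such a triple to the set of all triples $(\beta',\mathbf x',\mathbf p')$ in the same domain such that

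- $\mathbf x'_\omega$ is supported by $\beta_\omega$ at $\mathbf p$;
- $\beta'_\omega$ maximizes $\beta'_\omega(B_\omega-\mathbf p\cdot\mathbf x_\omega)$;
- $p_j'$ maximizes $p_j'(L_j(\mathbf x)-\sigma_j)$.

The values are nonempty and convex, and the graph is closed. Kakutani's theorem gives a fixed point $(\beta^*,\mathbf x^*,\mathbf p^*)$.

If $\beta^*_\omega=0$, then $\mathbf x^*_\omega$ costs $0<B_\omega$, which forces $\beta^*_\omega=\bar\beta$, a contradiction. So $\beta^*_\omega>0$. It follows that $\mathbf p^*\cdot\mathbf x^*_\omega\le B_\omega$, with equality if $\beta_\omega^*<\bar\beta$.

Consequently $\sum_jp_j^*L_j(\mathbf x^*)\le W$. If $L_j(\mathbf x^*)>\sigma_j$, then $p_j^*=K+1$ and $p_j^*L_j(\mathbf x^*)>K\gamma/2\ge W$, which is impossible. So $L_j(\mathbf x^*)\le\sigma_j$, and $p^*_j>0$ forces equality. Finally, $(\gamma/2)\sum_jp_j^*\le\sum_jp^*_j\sigma_j\le W$. ∎

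### 7.4 Proof of Lemma 2

Take $(\beta^*,\mathbf x^*,\mathbf p^*)$ from Lemma 1. In Steps 1–3, all spending curves and breakpoints refer to $\mathbf p^*$.

**Step 1: sampling goods.** If $\beta>0$ is not a breakpoint, say that agent $i$ *picks* $j$ at $\beta$ when $j$ is the first maximizing option of its type, in a fixed order. Apart from breakpoints, she picks $j$ exactly on an interval $(a_{ij},b_{ij})$. If she never picks $j$, put $a_{ij}=b_{ij}=\infty$. Away from breakpoints,

$$c_i(\beta)=\sum_jp_j^*\big(\mathbf 1[a_{ij}\le\beta]-\mathbf 1[b_{ij}\le\beta]\big).$$

Make $k=\lceil2K^2\delta^{-2}\ln(4K/\delta)\rceil$ independent draws. Each draw is good $j$ with probability $p_j^*/K$. With the remaining probability it is a blank, for which both endpoints are $\infty$. Let $\hat c_i(\beta)$ be $K/k$ times the number of draws that $i$ picks at $\beta$.

The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that the empirical distribution function of $k$ independent samples differs somewhere from the true one by more than $z$ with probability at most $2e^{-2kz^2}$. Apply it to each of the two endpoints with $z=\delta/(2K)$. With probability at least $1-\delta/K$,

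$$|\hat c_i(\beta)-c_i(\beta)|\le\delta\quad\text{at all non-breakpoints }\beta>0. \tag{4}$$

Call agent $i$ *accurate* if (4) holds. By averaging, we can fix a sample for which at most a $\delta/K$ fraction of the agents are inaccurate. Let $S$ be the set of types of the sampled goods. These types contain $D\le kd$ goods in total.

**Step 2: predicted weights.** For $\omega=(i,h)$, let $\hat\beta_\omega$ be the infimum of the non-breakpoints $\beta\in(0,\bar\beta)$ with $\hat c_i(\beta)\ge B_\omega$. If there are none, let $\hat\beta_\omega=\bar\beta$.

Sampled goods have positive prices, so $\hat c_i$ vanishes near 0 and $\hat\beta_\omega>0$. Moreover, $\hat c_i$ changes only at breakpoints of types in $S$. Hence

$$\hat\beta_\omega=f_\omega(\mathbf p^*),$$

where $f_\omega$ is the constant $\bar\beta$ if $\hat\beta_\omega=\bar\beta$, and otherwise a linear function of the form (1) with $t\in S$.

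Fix an accurate agent $i$, and index her copies by $h$ alone. By (4) and Lemma 1,

$$
\begin{aligned}
c_i^-(\hat\beta_h)&\le B_h+\delta, &\qquad c_i^+(\hat\beta_h)&\ge B_h-\delta\ \text{ if }\hat\beta_h<\bar\beta,\\
c_i^-(\beta^*_h)&\le B_h, & c_i^+(\beta^*_h)&\ge B_h\ \text{ if }\beta^*_h<\bar\beta .
\end{aligned} \tag{5}
$$

We claim that

$$\hat\beta_h\le\beta^*_{h'}\quad\text{and}\quad\beta^*_h\le\hat\beta_{h'}\qquad\text{whenever }h<h'. \tag{6}$$

If $\beta^*_{h'}<\hat\beta_h$, then $B_{h'}\le c_i^+(\beta^*_{h'})\le c_i^-(\hat\beta_h)\le B_h+\delta$. If $\hat\beta_{h'}<\beta^*_h$, then $B_{h'}-\delta\le c_i^+(\hat\beta_{h'})\le c_i^-(\beta_h^*)\le B_h$. Both contradict $B_{h'}-B_h>\delta$.

**Step 3: bundles for the predicted weights.** For an accurate agent, define $\hat{\mathbf x}_h$ as follows.

- If $\hat\beta_h=\beta_h^*$, keep $\mathbf x^*_h$.
- If $\hat\beta_h>\beta^*_h$, let $I_h=[\beta^*_h,\hat\beta_h)$. In types with no breakpoint in $I_h$, keep the choice of $\mathbf x^*_h$, which is a cheapest maximizing choice at $\hat\beta_h$. In the other types, take a cheapest maximizing option at $\hat\beta_h$. The total cost is $c_i^-(\hat\beta_h)$. By (5) and Proposition 1(2), it lies in $[B_h,B_h+\delta]$.
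- If $\hat\beta_h<\beta^*_h$, let $I_h=(\hat\beta_h,\beta^*_h]$ and do the same with most expensive options. The total cost is $c_i^+(\hat\beta_h)\in[B_h-\delta,B_h]$.

By (6), the intervals of the second case are pairwise disjoint, and so are those of the third case. Each breakpoint therefore lies in at most two intervals. A type has at most $d$ breakpoints, so at most $2d$ copies of the agent change their choice in that type.

Give the copies of inaccurate agents any bundles supported by their weights $\hat\beta_\omega$. Then every good satisfies

$$|L_j(\hat{\mathbf x})-L_j(\mathbf x^*)|\le 2d/R+\delta/K\le2\alpha .$$

So $(\mathbf p^*,\hat{\mathbf x})$ is admissible for $\hat\beta$. Each $e_\omega$ is at most $\delta$ for copies of accurate agents and at most $K$ for the others. The error is therefore at most $2\delta$.

**Step 4: moving to a vertex.** Let $\kappa=1/\lceil m/\delta\rceil$. Consider the polytope of all $\mathbf p\in\mathbb R^m$ with

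$$
\begin{aligned}
&f_\omega(\mathbf p)(u_{ij}-u_{il})\ge p_j-p_l &&\text{for all }\omega=(i,h),\ t,\text{ and } j,l\in t^\circ\text{ with }j\text{ used by }\hat{\mathbf x}_\omega,\\
&0\le f_\omega(\mathbf p)\le\bar\beta&&\text{for all }\omega,\\
&\kappa\lfloor p_j^*/\kappa\rfloor\le p_j\le\kappa\lceil p_j^*/\kappa\rceil&&\text{for all }j.
\end{aligned} \tag{7}
$$

It contains $\mathbf p^*$, so it has a vertex $\mathbf p'$. Put $\beta'_\omega=f_\omega(\mathbf p')$. We have $\mathbf p'\in[0,K]^m$ and $\|\mathbf p'-\mathbf p^*\|_1\le\delta$. Also, $p'_j=0$ whenever $p_j^*=0$, and $\beta'_\omega=\bar\beta$ whenever $\hat\beta_\omega=\bar\beta$. Thus $(\mathbf p',\hat{\mathbf x})$ is admissible for $\beta'$, has error at most $3\delta$, and satisfies $\sum_jp'_j\le K+1$.

The vertex solves a nonsingular system of $m$ tight constraints. Each constraint involves only goods in the types of $S$ and in at most one other type. For $t\notin S$, let $m_t$ be the number of rows that involve $t$. The columns of $t$ are independent, so $m_t\ge|t|$. Since $\sum_{t\notin S}m_t\le m$, we get $\sum_{t\notin S}(m_t-|t|)\le D$. Hence the set $S'$ of types $t\notin S$ with $m_t>|t|$ has at most $D$ elements.

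Delete the rows and columns of all types outside $S\cup S'$. This deletes equally many rows and columns, and the remaining rows vanish on the deleted columns. What remains is a nonsingular system of order at most $D(d+1)$. It determines $\mathbf p'$ on the types in $S$, and so it determines $\beta'$.

**Step 5: enumeration.** There are at most $(m+1)^k$ samples. For each sample we enumerate first the family $(f_\omega)$ and then the small system.

For each agent, consider the constants $0$ and $\bar\beta$ and her slopes (1) with $t\in S$. These are affine functions of the $D$ prices in the types of $S$. Form the arrangement of all hyperplanes on which two distinct functions of the same agent agree, together with the hyperplanes $p_a=p_b$ for distinct $a,b\in t^\circ$, $t\in S$.

On each relatively open face, the order of each agent's functions is fixed, including ties. So are her picks in the types of $S$ between consecutive values, and hence the successive values of $\hat c_i$. The rule of Step 2 therefore yields one family $(f_\omega)$ that is valid on the whole face. We ignore faces on which a price is negative or a sampled good is free. An arrangement of $H$ hyperplanes in $\mathbb R^D$ has $(H+1)^{O(D)}$ faces. A rational point in each can be found by inserting the hyperplanes one at a time and using linear programming.

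Given $(f_\omega)$, every tight constraint of (7) belongs to a known set of polynomially many equations: take all $\omega,t,j,l$ in the first line, both bounds in the second, and all multiples of $\kappa$ in $[0,K]$ in the third. Enumerate all sets $S'$ of at most $D$ types, and all nonsingular square systems of these equations in the prices of $S\cup S'$. Solve each system, and list the vector $(f_\omega(\mathbf p))_\omega$ if it lies in $[0,\bar\beta]^\Omega$. The list contains $\beta'$. Since $k$ and $D(d+1)$ are polynomial in $W/(\gamma\varepsilon)$, the running time is as claimed. ∎

### 7.5 Proof of Lemma 3

**Candidates.** Let $\kappa=1/\lceil m/\delta\rceil$ as before. A *candidate* for type $t$ is a vector $\mathbf q\in[0,K]^t$ that is the unique solution of $|t|$ equations, each of one of the forms

- $\beta_\omega(u_{ij}-u_{il})=q_j-q_l$, with $\omega=(i,h)$ and $j,l\in t^\circ$;
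- $q_j=z$, with $z\in[0,K]$ a multiple of $\kappa$.

Since $|t|\le d$, there are polynomially many candidates. Let $Y_t(\mathbf q)$ be the set of allocations of the goods in $t$ in which every copy uses only maximizing options for $(\beta_\omega,\mathbf q)$ and the loads satisfy (2) at the prices $\mathbf q$. This is an explicitly described polytope. Discard candidates for which it is empty.

Suppose $(\mathbf p,\mathbf x)$ is a pair as in Lemma 2. For each type $t$, consider the price vectors $\mathbf q$ at which all options used by $\mathbf x$ in $t$ are still maximizing and $\kappa\lfloor p_j/\kappa\rfloor\le q_j\le\kappa\lceil p_j/\kappa\rceil$. They form a nonempty polytope. Replace the prices of $t$ by one of its vertices, which is a candidate. Zero prices stay zero, and the total change over all types is at most $\delta$ in $\ell_1$. So there is an admissible pair with candidate prices, error at most $4\delta$, and total price at most $K+2$.

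**A linear program.** Let $\tau=\delta^2/K$, and call a candidate *heavy* if some entry exceeds $\tau$. The pair just found uses at most $(K+2)/\tau$ heavy candidates. Enumerate all choices of at most that many types, with one heavy candidate for each. In a chosen type allow only the chosen candidate. In the other types allow all candidates that are not heavy.

For each choice, minimize $|\Omega|^{-1}\sum_\omega e_\omega(C_\omega)$ subject to

$$
\mu_{t\mathbf q}\ge0,\qquad\sum_{\mathbf q}\mu_{t\mathbf q}=1,\qquad \mathbf z^{t\mathbf q}\in\mu_{t\mathbf q}Y_t(\mathbf q),\qquad C_\omega=\sum_{t,\mathbf q}\mathbf q\cdot\mathbf z^{t\mathbf q}_\omega .
$$

This is a linear program: the third condition multiplies the right-hand sides defining $Y_t(\mathbf q)$ by $\mu_{t\mathbf q}$, and each $e_\omega$ is convex and piecewise linear. The algorithm fails if no choice has value at most $4\delta$. By the above, this does not happen when $\beta$ is as in Lemma 2.

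**Rounding.** Take a solution of value at most $4\delta$. Independently for each type, choose $\mathbf q$ with probability $\mu_{t\mathbf q}$, and use the prices $\mathbf q$ and the allocation $\mathbf z^{t\mathbf q}/\mu_{t\mathbf q}$. Every outcome $(\mathbf p,\mathbf x)$ is admissible.

The spending $\mathbf p\cdot\mathbf x_\omega$ has mean $C_\omega$. Its random summands are independent and lie in $[0,\tau]$, so its variance is at most $\tau C_\omega$. The average of the $C_\omega$ is at most $W+4\delta\le K$. Hence

$$\mathbb E\Big[\,|\Omega|^{-1}\sum_\omega(\mathbf p\cdot\mathbf x_\omega-C_\omega)^2\Big]\le\tau K=\delta^2 .$$

Conditional expectations of this quadratic can be computed exactly. Fixing the types one at a time without increasing the conditional expectation gives an outcome in which the bracket is at most $\delta^2$. By Cauchy–Schwarz, the average of $|\mathbf p\cdot\mathbf x_\omega-C_\omega|$ is then at most $\delta$. Each $e_\omega$ is 1-Lipschitz, so the error is at most $5\delta$. ∎

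### 7.6 Proof of Theorem 1

By Lemmas 2 and 3, Step 2 of the algorithm returns an admissible pair with error at most $5\delta$. By Markov's inequality, Step 3 changes at most a fraction $15\delta/\varepsilon\le\alpha$ of the copies. Their new bundles satisfy (E1) and (E2).

An unchanged copy $\omega$ of agent $i$ spends at most $B_\omega+\varepsilon/3\le w_i$. If $\beta_\omega=\bar\beta$, its bundle is satiating. Otherwise it spends at least

$$B_\omega-\varepsilon/3\ge w_i-\varepsilon\ge(1-\varepsilon)w_i>0,$$

and in particular $\beta_\omega>0$. So after Step 3 every copy satisfies (E1) and (E2), and

$$
L_j\le s_j/n-\alpha\ \text{ for all }j,\qquad L_j\ge s_j/n-7\alpha\ \text{ if }p_j>0. \tag{8}
$$

**Part (i).** Give each agent the bundle of one of her copies, chosen uniformly and independently. By Hoeffding's inequality, the probability that $|n^{-1}\sum_ix_{ij}-L_j|>\alpha$ for some $j$ is at most $2me^{-2n\alpha^2}$. This is at most $1/2$ by the assumption on $n$. Outside this event, (8) gives (E3), because $8\alpha n=\varepsilon\gamma n\le\varepsilon s_j$.

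The probability bound comes from a sum of $2m$ exponential moments, each of which factors over the agents. The method of pessimistic estimators [22] therefore finds a good selection deterministically. The slack between $1/2$ and $1$ absorbs the errors of finite precision.

**Part (ii).** Let $\varepsilon'=\varepsilon/2$. Run Steps 1–3 with accuracy $\varepsilon'$ and capacities $s_j/(1-\varepsilon')$. This market is still $(\gamma,W)$-public.

Let $\mathbf z_i$ solve IOP at the resulting prices with budget $w_i$. Each copy of $i$ either has a satiating bundle or spends at least the cost of $(1-\varepsilon')\mathbf z_i$. By Proposition 1(1), its utility is at least $(1-\varepsilon')u_i(\mathbf z_i)$. The average $\bar{\mathbf x}_i$ of her copies has the same guarantee and costs at most $w_i$.

By (8), the total $X_j=\sum_i\bar x_{ij}$ is at most $s_j/(1-\varepsilon')$, and it is at least $s_j$ if $p_j>0$. Whenever $X_j>s_j$, multiply all holdings of good $j$ by $s_j/X_j\ge1-\varepsilon'$. Now all capacities hold, every priced good is sold out, and agent $i$ has utility at least $(1-\varepsilon')^2u_i(\mathbf z_i)\ge(1-\varepsilon)u_i(\mathbf z_i)$.

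If $\sum_{j\in t}s_j\le n$, the unsold amount in type $t$ is at most the agents' total unused room in $t$. Unsold goods are free, so they can be handed out without raising any cost or lowering any utility. ∎

### 7.7 Proof of Theorem 2

A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two kinds of gate.

- NOR has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [14]. We may assume that each node is an input of at most one gate, since trees of PURIFY gates copy the values 0 and 1.

**The market.** Fix a positive integer $Q$. Each good is its own type. Agents come in groups of $Q$ identical members. Each group has a list of at most three goods, which it values at $1,\rho,\rho^2$ in order, where $\rho=1/2000$. It values all other goods at 0.

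For each node $v$, create a good $g_v$ of capacity $1.1Q$ and a group $A_v$ with budget 5. If $v$ is an output of a PURIFY gate, also create a good $g_v'$ of capacity $1.5Q$ and a group with budget 1 and list $(g'_v,g_v)$. The list of $A_v$ is

- $(g_v,g_a)$ if $v$ is an input of a NOR gate with output $a$;
- $(g_v,g'_a,g'_b)$ if $v$ is the input of a PURIFY gate with outputs $a,b$;
- $(g_v)$ otherwise.

Each good is first on the list of exactly one group, its *owners*. It appears later on the lists of one or two groups, its *feeders*.

Let $\xi=0.001$. We show how to read off a solution from any $(\mathbf p,\mathbf x)$ that satisfies (E1) and the following two conditions.

- **(B)** An agent with budget $w$ spends at most $w+\xi$. She spends at least $w-\xi$ unless she holds a full unit of every good on her list.
- **(C)** The amount sold of a good is at most its capacity. If the price is positive, it is at least the capacity minus $\xi Q$.

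Every $(1/5000)$-equilibrium satisfies these conditions, so this proves part (i).

Call a good *cheap* if its price is at most $0.01$, and *dear* if its price is at least $1.03$ times its owners' budget. By (E1), a priced good is held only by agents who list it.

**Fact 1.** *All prices are at most 16. An agent who holds less than a unit of a listed good holds no later good on her list, unless that later good is cheap.*

More than $Q$ units of a priced good are sold to at most $3Q$ agents. Someone holds more than $1/3$, so the price is at most $3(5+\xi)\le16$. If agent $i$ holds less than a unit of $j$, then $\beta_iu_{ij}\le p_j\le16$. Hence $\beta_iu_{il}\le16\rho<0.01$ for every later good $l$.

**Fact 2.** *If the first good of every feeder group of $g$ is dear, then $g$ is cheap.*

No feeder can afford a full unit of her first good. If $g$ were not cheap, then by Fact 1 only its $Q$ owners would hold it, contradicting (C).

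**Fact 3.** *If $g$ is not dear, each of its owners holds at least $0.95$ of it.*

An owner with budget $w\ge1$ who holds less than a unit spends at least $w-\xi$ in total. By Fact 1, at most $0.02$ goes to later goods. So she holds at least $(w-0.021)/(1.03w)\ge0.95$.

**Fact 4.** *If some feeder group of $g_v$ has a cheap first good, then $g_v$ is dear.*

Suppose the price of $g_v$ is below $5.15$. The feeder group lists only two goods. So each member holds a unit of $g_v$ or spends at least $1-\xi-0.01$ on it, and in either case holds at least $0.19$. With Fact 3, at least $1.14Q$ units are sold, which exceeds the capacity.

**Fact 5.** *If every feeder of $g'_a$ holds a full unit of it, then $g'_a$ is dear.*

Otherwise at least $1.95Q$ units are sold, by Fact 3.

Assign $1$ to node $v$ if $g_v$ is cheap, $0$ if $g_v$ is dear, and $\bot$ otherwise. Facts 2 and 4 show that all NOR gates are satisfied.

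Now consider a PURIFY gate with input $v$ and outputs $a,b$. By the same two facts, $a$ is assigned 1 if $g'_a$ is dear and 0 if $g'_a$ is cheap, and likewise for $b$.

If $v$ is assigned 0, then $g'_a$ and $g'_b$ are cheap by Fact 2, so both outputs are 0.

Suppose $v$ is assigned 1. If $g'_a$ is priced, then by (C) some owner holds at least $0.499$ of it. Its price is therefore below $2.01$, and the same holds for $g'_b$. The whole list of $A_v$ costs less than $5-\xi$, so by (B) every member holds all of it. By Fact 5, both outputs are 1.

It remains to show that at least one output is always in $\{0,1\}$. If not, then $g'_a$ is not dear and $g'_b$ is not cheap. By Fact 5, some member of $A_v$ holds less than a unit of $g'_a$, and by Fact 1 she holds none of $g'_b$. By (B), the prices of $g_v$ and $g'_a$ sum to at least $5-\xi$. By (C), some member of $A_v$ holds at least $0.499$ of $g'_b$, and by Fact 1 that member holds $g_v$ and $g'_a$ in full. She spends at least $5-\xi+0.00499>5+\xi$, a contradiction. This proves part (i).

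**Large capacities.** Let the market above have $G$ groups, and hence $G$ goods and $n_0=GQ$ agents. Put $Z=20G$ and $\varepsilon=\xi/(6Z)$. Modify the market as follows.

- Add a good $g_0$ of capacity $3n_0/2$. Each original agent values it at $200Z$, and her budget rises by $Z$.
- Add $n_0$ *price setters* with budget $Z/2$, who value only $g_0$.
- Add $n_0$ *fillers* with budget $Z$, who value each original good at 1 and $g_0$ at 0. Raise each original capacity by $n_0$.

After rescaling the currency, this market is $(1/3,3)$-public. A value of $Q$ polynomial in $G$ ensures the condition on $n$ in Theorem 1(i). Take any $\varepsilon$-equilibrium, and let $p_0$ be the price of $g_0$.

We have $p_0>0$, since otherwise $2n_0$ agents would each hold a unit of $g_0$. By (E3), the price setters hold at least $(1-3\varepsilon)n_0/2$ units. Hence $p_0\le Z/(1-3\varepsilon)\le(1+4\varepsilon)Z$.

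Suppose an original agent holds less than a unit of $g_0$. Then $\beta_i\le p_0/(200Z)\le0.01$, so she spends at most $0.03$ on other goods. Her total spending is at most $(1+4\varepsilon)Z+0.03<(1-\varepsilon)(Z+1)$, contradicting (E2). So every original agent holds a unit of $g_0$. Some price setter then holds at most $1/2$, and (E2) gives $p_0\ge(1-\varepsilon)Z$.

An original agent with former budget $w$ therefore spends at most $w+\varepsilon Z\le w+\xi$ on the original goods. If she is not satiated, she spends at least $w-\varepsilon(5Z+w)\ge w-\xi$ on them. This is (B).

For a priced original good with former capacity $s$, the original agents hold at least $s-\varepsilon(n_0+s)\ge s-\xi Q$. This is the lower bound in (C). As in Fact 1, it implies that every original good costs at most 16. One unit of each then costs at most $16G<(1-\varepsilon)Z$ in total. By (E2), every filler holds a unit of every original good, which gives the upper bound in (C).

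Support is a condition on each type separately. So the restriction to the original agents and goods satisfies (E1), (B) and (C), and it yields a solution of the circuit. This proves part (ii). ∎
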